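# The Sample Complexity of Bayesian Optimization for the Distributionally Robust Chance-constrained Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust chance-constrained (DRCC) problem asks for the design with the best worst-case expected objective among those whose worst-case probability of satisfying a constraint exceeds a given level. For Gaussian process priors on $N$ input points, Inatsu et al. (2022) showed that a $\xi$-accurate solution is found with probability $1-\delta$ within a number of trials that grows like $N^4\xi^{-8}\delta^{-4}$. We determine the minimax number of trials up to logarithmic factors, both when the environment can be chosen and when it cannot. The optimal algorithm needs no overestimation parameter and returns a design that satisfies the chance constraint exactly. For Gaussian kernels and a controllable environment, the optimal order is $(\xi\delta)^{-2}$, and $N$ enters only through logarithms. We also obtain the optimal order for the chance-constrained problem with an unknown distribution, with no assumption on its smallest probability.

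## 1. Introduction

An expensive experiment often has two kinds of input: a *design* $x\in\mathcal X$, which the user chooses, and an *environment* $w\in\Omega$, which is random when the design is put to use. Let $f(x,w)$ be an unknown objective and $g(x,w)$ an unknown constraint function. Given a threshold $h$, a level $\alpha\in(0,1)$ and a family $\mathcal A$ of distributions on $\Omega$, the *distributionally robust chance-constrained* (DRCC) problem is

$$
\text{maximize}\quad F(x)=\inf_{p\in\mathcal A}\mathbb E_{w\sim p}f(x,w)
\quad\text{subject to}\quad G(x)=\inf_{p\in\mathcal A}\mathbb P_{w\sim p}\big(g(x,w)>h\big)>\alpha .
$$

If $\mathcal A$ contains only the true distribution $p^\dagger$, this is the *chance-constrained* (CC) problem.

Inatsu et al. (2022) gave a Bayesian optimization (BO) method for this problem under Gaussian process (GP) priors. Their Theorems 4.1–4.3 guarantee accuracy $2\xi$ with probability $1-\delta$. Up to logarithms, their bound on the number of trials is of order

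$$
\frac{\kappa^2N^4}{s^4\,\xi^8\,\delta^4}. \tag{1.1}
$$

Here $N=|\mathcal X\times\Omega|$, $\kappa$ is the maximum information gain, and $s^2$ is the smallest prior variance of $g$. If $w$ cannot be controlled, the bound is multiplied by $p_{\min}^{-2}$, where $p_{\min}=\min_w p^\dagger(w)$.

The difficulty is that $G$ depends discontinuously on $g$. The earlier analysis treats values slightly below $h$ as if they were above it, with a margin so small that no design is much affected. We avoid this rounding. To stop, an algorithm needs to certify only *one* nearly optimal design. We show that such a design usually remains feasible when the threshold is raised by a much larger margin. This leads to an upper bound that we match with a lower bound for all algorithms.

### 1.1. Related Work

The rounding margin, called the overestimation parameter, appears in work on threshold probabilities by Iwazaki et al. (2020) and Inatsu et al. (2021). In both papers it shrinks polynomially with the size of the domain. Credible intervals for robust expectations are due to Kirschner et al. (2020). Inatsu et al. (2024) and Inatsu (2025) treat general robustness measures. Their rates concern measures whose credible interval shrinks with the largest pointwise interval, which fails for $G$. Nguyen et al. (2026) build exact certificates from confidence bounds, and bound a cumulative score rather than the time needed to reach a certificate. We know of no earlier improvement of (1.1) and no earlier lower bound for this problem.

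Polynomial dependence on $1/\delta$ is known in Bayesian best-arm identification. For independent Gaussian arms the expected cost is of order $1/\delta$, because the prior produces near-ties (Jang et al., 2024; see also arXiv:2612.24843). The same effect occurs here at the threshold. We determine how it combines with the accuracy, the domain size and the correlations.

We use several existing ideas.

- The probability of an increasing event of a Gaussian vector is stable under a shift of level, with a constant given by the capacity (Muirhead and Vanneuville, 2018, Proposition 3.6; Muirhead, 2023, Proposition 4.1). We reprove the form we need within Lemma A.1.
- Sampling the most uncertain of the undecided points follows Gotovos et al. (2013) and Sui et al. (2015).
- Our CC algorithm uses exponential weights (Freund and Schapire, 1997).
- Lemma A.5 uses the change-of-measure argument of Auer et al. (2002).

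### 1.2. Contribution

- We give an algorithm with no overestimation parameter whose output is exactly feasible (Theorem 4.1).
- We bound its number of trials (Theorems 4.2 and 4.3). Up to logarithms, the bound is always at most $\kappa\xi^{-2}+N^2(s\delta)^{-2}$. For Gaussian and Matérn kernels it is at most $\kappa(\xi\delta)^{-2}$. The factor $p_{\min}^{-2}$ becomes $p_{\min}^{-1}$.
- We solve the CC problem with unknown $p^\dagger$ with no dependence on $p_{\min}$ (Theorem 4.4).
- We prove lower bounds that match all three upper bounds up to logarithms, jointly in the parameters (Theorem 4.5). We also prove a matching lower bound for fixed Gaussian kernels (Theorem 4.6).

## 2. Preliminary

Let $\mathcal X$ and $\Omega$ be finite, and put $\mathcal Z=\mathcal X\times\Omega$ and $N=|\mathcal Z|$. Trial $t\ge1$ reveals $f(z_t)$ and $g(z_t)$ at a point $z_t=(x_t,w_t)$, with independent Gaussian noises of variances $\varsigma_f^2,\varsigma_g^2>0$. There are two settings.

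- **Simulator:** the algorithm chooses $x_t$ and $w_t$.
- **Uncontrollable:** the algorithm chooses $x_t$ and then sees $w_t$. The $w_t$ are i.i.d. from $p^\dagger$ and independent of $f$, $g$ and the noises.

After $t\ge0$ trials we are given a nonempty family $\mathcal A_t$ of distributions on $\Omega$. It is deterministic or, in the uncontrollable setting, a function of $w_1,\dots,w_t$. This includes any ball around a fixed or empirical distribution. For $\psi:\Omega\to\mathbb R$, let

$$
\rho_t(\psi)=\inf_{p\in\mathcal A_t}\sum_w p(w)\psi(w).
$$

The map $\rho_t$ is monotone, and $\rho_t(\psi+c)=\rho_t(\psi)+c$ for constants $c$. Define

$$
F_t(x)=\rho_t(f(x,\cdot)),\qquad G_t(x;h')=\rho_t(\mathbf 1[g(x,\cdot)>h']),\qquad S_t(h')=\{x:G_t(x;h')>\alpha\}.
$$

The feasible set is $S_t(h)$.

### 2.1. Gaussian Process

The functions $f$ and $g$ are independent centered GPs with known kernels $k^f,k^g$ and prior variances at most $1$. The kernel matrices may be singular. We write $\mu^f_t,\mu^g_t$ for the posterior means and $\sigma^f_t,\sigma^g_t$ for the posterior standard deviations after $t$ trials.

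The maximum information gain $\kappa^f_T$ is the maximum of $\frac12\log\det(I+\varsigma_f^{-2}K)$ over kernel matrices $K$ of $f$ at $T$ points, with repetitions allowed. Put $c_f=2(1+\varsigma_f^2)$, which is at least $2/\log(1+\varsigma_f^{-2})$. By Lemma 5.3 and the proof of Lemma 5.4 in Srinivas et al. (2010), every sequence of points satisfies

$$
\sum_{t=1}^T\sigma^f_{t-1}(z_t)^2\le c_f\kappa^f_T. \tag{2.1}
$$

If the kernel has rank $D\le N$, then $\kappa^f_T\le\frac D2\log(1+T\varsigma_f^{-2})$. The same definitions and facts apply to $g$.

Two further quantities describe the prior of $g$:

$$
s^2=\min_{z}k^g(z,z),\qquad \bar s^{\,2}=\min_{\nu}\sum_{z,z'}\nu(z)\nu(z')k^g(z,z'),
$$

where $\nu$ ranges over probability vectors on $\mathcal Z$. Thus $\bar s^{\,2}$ is the smallest variance of a weighted average of $g$. Its reciprocal is known as the capacity. We assume $s>0$, as Inatsu et al. (2022) do. We allow $\bar s=0$, with $1/0=\infty$.

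For the usual kernels, $\bar s$ does not decay as the grid is refined. Suppose that $k^g\ge0$ and that $\mathcal Z$ splits into $n$ parts, within each of which $k^g\ge c$. Then the Cauchy–Schwarz inequality gives

$$
\bar s^{\,2}\ge c/n. \tag{2.2}
$$

For a Gaussian or Matérn kernel on a fixed bounded region, $c$ and $n$ can be chosen independently of $N$.

## 3. Proposed Method

Fix an accuracy $\xi\in(0,1]$ and a confidence parameter $\delta\in(0,1)$. We keep the credible intervals and stopping conditions of Inatsu et al. (2022), remove both of their relaxations of the constraint, and change the acquisition function.

### 3.1. Credible Interval

Let $\beta_t=2\log\big(N\pi^2(t+1)^2/(3\delta)\big)$. Put $l^f_t=\mu^f_t-\beta_t^{1/2}\sigma^f_t$ and $u^f_t=\mu^f_t+\beta_t^{1/2}\sigma^f_t$, and define $l^g_t,u^g_t$ in the same way. The bounds for the objective are

$$
l^F_t(x)=\rho_t(l^f_t(x,\cdot)),\qquad u^F_t(x)=\rho_t(u^f_t(x,\cdot)).
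$$

The certified designs and the possibly feasible designs are, respectively,

$$
H_t=\{x:\rho_t(\mathbf 1[l^g_t(x,\cdot)>h])>\alpha\},\qquad U_t=\{x:\rho_t(\mathbf 1[u^g_t(x,\cdot)>h])>\alpha\}.
$$

The best certified value is $v_t=\max_{x\in H_t}l^F_t(x)$, with $v_t=-\infty$ if $H_t=\emptyset$.

### 3.2. Acquisition Function

The candidate set is $C_t=\{x\in U_t:u^F_t(x)\ge v_t+\xi/2\}$. We measure uncertainty by

$$
d^f_t=u^f_t-l^f_t,\qquad d^g_t=(u^g_t-l^g_t)\,\mathbf 1[l^g_t\le h<u^g_t].
$$

**Definition 3.1.** If $d^f_t>\xi/4$ somewhere on $C_t\times\Omega$, the *target* $z^\circ_t=(x^\circ_t,w^\circ_t)$ is a maximizer of $d^f_t$ on $C_t\times\Omega$. Otherwise it is a maximizer of $d^g_t$ on that set.

### 3.3. Stopping Conditions and Algorithms

The stopping conditions are:

- **(S1)** $U_t=\emptyset$.
- **(S2)** $H_t\ne\emptyset$ and $\max_{x\in U_t}u^F_t(x)<v_t+\xi$.

If neither holds, some $x\in U_t$ has $u^F_t(x)\ge v_t+\xi$. In particular, $C_t\neq\emptyset$.

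> **Algorithm 1 (DRCC problem).** For $t=0,1,2,\dots$:
> 1. If (S1) holds, return "no solution". If (S2) holds, return a maximizer of $l^F_t$ on $H_t$.
> 2. Set $x_{t+1}=x^\circ_t$. In the simulator setting, also set $w_{t+1}=w_t^\circ$.
> 3. Observe both functions at $z_{t+1}$ and update the posteriors.

We write $\tau$ for the number of trials that Algorithm 1 uses.

For the CC problem with unknown $p^\dagger$, it is wasteful to wait for rare environments. The next algorithm uses the fact that, once $w_t$ is seen, the uncertainty at $(x,w_t)$ can be computed for every $x$.

> **Algorithm 2 (CC problem, uncontrollable setting).** The inputs are a budget $T$ and a width $\eta>0$.
> 1. For $t=1,\dots,T$, draw $x_t$ from $\frac12(\pi^f_t+\pi^g_t)$, where $\pi^\bullet_t(x)\propto\exp\sum_{i<t}r^\bullet_i(x)$ for $\bullet\in\{f,g\}$. Perform the trial, and set
> $$r^f_t(x)=\sigma^f_{t-1}(x,w_t)^2,\qquad r^g_t(x)=\mathbf 1[d^g_{t-1}(x,w_t)>\eta]\qquad(x\in\mathcal X).$$
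> 2. Compute $\hat F(x)=\frac1T\sum_{t=1}^T\mu^f_{t-1}(x,w_t)$ and $\hat G(x)=\frac1T\sum_{t=1}^T\mathbf 1[l^g_{t-1}(x,w_t)>h]$.
> 3. Return a maximizer of $\hat F$ on $\hat H=\{x:\hat G(x)>\alpha-\xi/2\}$, or "no solution" if $\hat H=\emptyset$.

## 4. Theoretical Analysis

We use the notion of accuracy of Inatsu et al. (2022), together with a stronger one. All proofs are in Appendix A.

**Definition 4.1.** At time $t$, the answer "no solution" is *$\xi$-accurate* if $S_t(h)=\emptyset$. A design $\hat x$ is *$\xi$-accurate* if

$$
G_t(\hat x;h)>\alpha-\xi\qquad\text{and}\qquad F_t(x)-F_t(\hat x)<\xi\quad\text{for all }x\in S_t(h).
$$

A $\xi$-accurate answer is *strictly $\xi$-accurate* if it is "no solution" or a design in $S_t(h)$. For the CC problem, these definitions are applied with $\mathcal A_t=\{p^\dagger\}$.

**Theorem 4.1.** In either setting, with probability at least $1-\delta$, any answer returned by Algorithm 1 is strictly $\xi$-accurate.

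To bound the number of trials, define

$$
\Lambda=\min\Big\{\frac Ns,\ \frac{14\sqrt{\log(2N)}}{\bar s\,\xi}\Big\},\qquad
A_T=\frac{64c_f\beta_T\kappa^f_T}{\xi^2},\qquad
B_T=4c_g\beta_T\,\Lambda\min\Big\{\Lambda\kappa^g_T,\ \frac Ns\Big\}.
$$

The term $A_T$ accounts for the objective, and $B_T$ for the constraint. Both are nondecreasing in $T$ and are $o(T)$, so the conditions below hold for large $T$. We begin with the simulator setting.

**Theorem 4.2.** Let $\gamma\in(0,1)$, and let the integer $T$ satisfy

$$
T>2\Big(A_T+\frac{B_T}{\gamma^2}\Big). \tag{4.1}
$$

In the simulator setting, with probability at least $1-\delta-3\gamma$, Algorithm 1 returns a strictly $\xi$-accurate answer after fewer than $T$ trials. If $T$ is the smallest positive integer satisfying (4.1) with $\gamma=\delta$, then

$$
\mathbb E\min\{\tau,T\}\le2+4A_T+14B_T/\delta .
$$

Cutting the algorithm off at this $T$ gives a deterministic bound on the number of trials, with failure probability at most $4\delta$. Next we treat the uncontrollable setting.

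**Theorem 4.3.** Assume $p_{\min}>0$. Let $\gamma\in(0,1)$, and let the integer $T$ satisfy

$$
T>\frac4{p_{\min}}\Big(A_T+\frac{B_T}{\gamma^2}+\log\frac1\gamma\Big). \tag{4.2}
$$

In the uncontrollable setting, with probability at least $1-\delta-4\gamma$, Algorithm 1 returns a strictly $\xi$-accurate answer after fewer than $T$ trials. For the smallest such $T$ with $\gamma=\delta$, we have $\mathbb E\min\{\tau,T\}=O\big((1+A_T+B_T/\delta)/p_{\min}\big)$.

If $\mathcal A_t$ is also allowed to depend on the observed function values, Theorems 4.1–4.3 still hold with $\Lambda=N/s$.

For the CC problem, Theorem 4.4 of Inatsu et al. (2022) applies only after order $|\Omega|^2/\xi^2$ trials, and their termination bound involves $p_{\min}$. The next theorem removes both restrictions.

**Theorem 4.4.** Let $p^\dagger$ be arbitrary and unknown. Run Algorithm 2 with $\eta=\delta/\Lambda$ and

$$
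T\ge8A_T+\frac{32B_T}{\xi\delta^2}+\frac{512\,\beta_T\log(6N/\delta)}{\xi^2}. \tag{4.3}
$$

With probability at least $1-6\delta$, its answer is $\xi$-accurate for the CC problem.

We now turn to lower bounds. Let $\mathfrak P(N,D,s,\bar s)$ be the class of problems that have

- a fixed family $\mathcal A$ and at most $N$ input points;
- kernels of rank at most $D$;
- smallest variance of $g$ at least $s^2$, and smallest variance of a weighted average of $g$ at least $\bar s^{\,2}$.

Taking $D=N$ and $\bar s=0$ removes the restrictions on ranks and averages. On this class, and up to logarithms and the noise constants, $A_T$ and $B_T$ are at most

$$
A^\circ=\frac D{\xi^2},\qquad B^\circ=\min\Big\{\frac{D}{\bar s^{\,2}\xi^2},\ \frac{N}{s\,\bar s\,\xi},\ \frac{N^2}{s^2}\Big\}.
$$

**Theorem 4.5.** There is an absolute constant $c>0$ with the following property. Let $6\le D\le N$, $0<s\le\frac12$, $0\le\bar s\le s$, $\xi\le c/\log D$ and $\delta\le c$. Suppose an algorithm uses at most $T$ trials and, on every problem in $\mathfrak P(N,D,s,\bar s)$, gives a $\xi$-accurate answer with probability at least $1-\delta$. The algorithm may know the kernels and $p^\dagger$. Then:

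1. In the simulator setting, $\displaystyle T\ge\frac c{\log^2D}\Big(\varsigma_f^2A^\circ+\frac{\varsigma_g^2B^\circ}{\delta^2}\Big)$.
2. In the uncontrollable setting restricted to $p_{\min}\ge q$, where $0<q\le\frac13$, the bound in part 1 is multiplied by $1/q$.
3. For the CC problem in the uncontrollable setting, $\displaystyle T\ge\frac c{\log^2D}\Big(\varsigma_f^2A^\circ+\frac{\varsigma_g^2B^\circ}{\xi\delta^2}\Big)$.

If $T$ bounds only the expected number of trials, the same statements hold with $\delta$ in place of $\delta^2$.

The lower bounds concern ordinary accuracy, while Theorems 4.2 and 4.3 give strict accuracy. Exact feasibility therefore costs at most logarithmic factors in the worst case.

Finally, the order $(\xi\delta)^{-2}$ is already necessary for the Gaussian kernel, which is the kernel used in the experiments of Inatsu et al. (2022).

**Theorem 4.6.** Fix $d\ge2$, the noise variances, and the kernels $k^\bullet(z,z')=\exp(-\|z-z'\|^2/L_\bullet)$ for $\bullet\in\{f,g\}$. Consider the simulator setting with $\mathcal Z\subset[0,1]^d$.

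1. For every $\mathcal Z$ and $(\mathcal A_t)$, a strictly $\xi$-accurate answer can be found with probability $1-\delta$ in $(\xi\delta)^{-2}\,\mathrm{polylog}(2N/(\xi\delta))$ trials.
2. There is $c=c(L_f,L_g)>0$ such that, for $\xi\le\frac12$ and $\delta\le c$, some problem with $N=\lfloor1/\xi\rfloor$ requires a budget of at least $c\,\varsigma_g^2(\xi\delta)^{-2}$ trials for a $\xi$-accurate answer with probability $1-\delta$.

Table 1 collects the results.

**Table 1.** Number of trials, omitting logarithms and with fixed noise variances. The first three rows refer to $\mathfrak P(N,D,s,\bar s)$. Each entry in the last column is both an upper and a lower bound, in the ranges of Theorems 4.5 and 4.6.

| Problem | Inatsu et al. (2022) | This paper |
|---|---|---|
| DRCC, simulator | $D^2N^4/(s^4\xi^8\delta^4)$ | $A^\circ+B^\circ/\delta^2$ |
| DRCC, uncontrollable | $D^2N^4/(p_{\min}^2s^4\xi^8\delta^4)$ | $(A^\circ+B^\circ/\delta^2)/p_{\min}$ |
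| CC, arbitrary unknown $p^\dagger$ | no bound uniform in $p^\dagger$ | $A^\circ+B^\circ/(\xi\delta^2)$ |
| DRCC, simulator, Gaussian kernels | $N^4/(\xi^8\delta^4)$ | $1/(\xi\delta)^2$ |

## 5. Conclusion

We determined, up to logarithmic factors, the minimax number of trials for the DRCC problem in both settings, and for the CC problem with an unknown distribution. The upper bounds use new acquisition rules, and we do not claim that the rule of Inatsu et al. (2022) attains them. The exact logarithmic factors remain open. So does the optimal exponent for a fixed Matérn kernel, where our upper bounds apply but we have no matching lower bound.

# Appendix

## A. Proofs

We write $\varphi$ for the standard normal density, $\bar\Phi$ for its upper tail, and $[n]=\{1,\dots,n\}$. For the analysis, sampling continues by a fixed rule after the algorithm stops. Let $\mathcal E$ be the event that $l^f_t\le f\le u^f_t$ and $l^g_t\le g\le u^g_t$ on $\mathcal Z$ for all $t\ge0$.

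### A.1. Proof of Theorem 4.1

Given the history at time $t$, each of the $2N$ function values is normal with its posterior mean and variance. It lies outside its interval with probability at most $e^{-\beta_t/2}$. Hence

$$
\mathbb P(\mathcal E^c)\le\sum_{t\ge0}2Ne^{-\beta_t/2}=\delta .
$$

On $\mathcal E$, the monotonicity of $\rho_t$ gives

$$
l^F_t\le F_t\le u^F_t,\qquad H_t\subseteq S_t(h)\subseteq U_t. \tag{A.1}
$$

Under (S1), it follows that $S_t(h)=\emptyset$. Under (S2), the returned design $\hat x$ lies in $S_t(h)$, and every $x\in S_t(h)$ satisfies

$$
F_t(x)\le u^F_t(x)<v_t+\xi\le F_t(\hat x)+\xi. \qquad\blacksquare
$$

### A.2. Proof of Theorem 4.2

Call a time $t$ *$\eta$-stable* if for every $x\in S_t(h-\eta)$ there is $x'\in S_t(h+\eta)$ with $F_t(x')>F_t(x)-\xi/4$. The proof has three steps:

1. Most times are stable.
2. At a stable time, the algorithm either stops or targets a point with a wide interval.
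3. Few observations can be made at points with wide intervals.

**Lemma A.1.** For every $t$ and $\eta>0$, time $t$ fails to be $\eta$-stable with probability at most $\Lambda\eta$.

*Proof.* If $|g(z)-h|>\eta$ for all $z$, then $S_t(h-\eta)=S_t(h+\eta)$, and $t$ is stable whatever $\mathcal A_t$ is. Each $g(z)$ has density at most $1/(\sqrt{2\pi}s)$. So the failure probability is at most $N\eta/s$.

For the second bound, assume $\bar s>0$. Let $\nu$ attain the minimum that defines $\bar s$, and put $Y=\sum_z\nu(z)g(z)$, so that $\operatorname{Var}Y=\bar s^{\,2}$. Moving $\nu$ toward the point mass at $z$ cannot decrease the variance. Differentiating shows that

$$
a(z):=\operatorname{Cov}(g(z),Y)/\bar s^{\,2}\ge1\qquad\text{for all }z.
$$

Write $g=aY+g^\perp$, where $g^\perp$ is independent of $Y$.

Condition on $(f,\mathcal A_t)$, which is independent of $g$. Partition $\mathcal X$ into cells according to the value of $\lfloor4F_t(x)/\xi\rfloor$. Since $|F_t|\le\|f\|_\infty$, there are at most $2+8\|f\|_\infty/\xi$ cells. If $t$ is not stable, some cell meets $S_t(h-\eta)$ but not $S_t(h+\eta)$.

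Fix a cell. Let $\mathcal U$ be the set of functions $\psi$ on $\mathcal Z$ such that $\rho_t(\mathbf 1[\psi(x,\cdot)>h])>\alpha$ for some $x$ in the cell. This set is closed under pointwise increase. The cell meets $S_t(h-\eta)$ but not $S_t(h+\eta)$ exactly when $g+\eta\in\mathcal U$ and $g-\eta\notin\mathcal U$. Because $a\ge1$, this implies

$$
g^\perp+a(Y+\eta)\in\mathcal U,\qquad g^\perp+a(Y-\eta)\notin\mathcal U .
$$

The set $\{y\in\mathbb R:g^\perp+ay\in\mathcal U\}$ is closed under increase. Thus $Y$ must lie in an interval of length $2\eta$ determined by $g^\perp$. This has probability at most $2\eta/(\sqrt{2\pi}\,\bar s)\le\eta/\bar s$.

Now sum over the cells and use $\mathbb E\|f\|_\infty\le\sqrt{2\log(2N)}$. The failure probability is at most

$$
\Big(2+\frac{8\sqrt{2\log(2N)}}\xi\Big)\frac\eta{\bar s}\le\frac{14\sqrt{\log(2N)}}{\bar s\,\xi}\,\eta. \qquad\blacksquare
$$

Only the second bound in this lemma uses the independence of $\mathcal A_t$ from the observed values. This justifies the remark after Theorem 4.3.

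Call a point $z$ *wide at time $t$* if $d^f_t(z)>\xi/4$ or $d^g_t(z)>\eta$.

**Lemma A.2.** On $\mathcal E$, if $t<\tau$ and $t$ is $\eta$-stable, then the target $z^\circ_t$ is wide at time $t$.

*Proof.* Suppose it is not. By Definition 3.1, $d^f_t\le\xi/4$ and $d^g_t\le\eta$ throughout $C_t\times\Omega$. Hence $u^F_t-l^F_t\le\xi/4$ on $C_t$. Moreover, for $z\in C_t\times\Omega$,

$$
u^g_t(z)>h\ \Longrightarrow\ g(z)>h-\eta,\qquad\quad g(z)>h+\eta\ \Longrightarrow\ l^g_t(z)>h. \tag{A.2}
$$

Indeed, a failure of either implication would give $l^g_t(z)\le h<u^g_t(z)$ with $u^g_t(z)-l^g_t(z)>\eta$.

Since $t<\tau$, some $x\in U_t$ has $u^F_t(x)\ge v_t+\xi$. This $x$ belongs to $C_t$, so the first implication in (A.2) gives $x\in S_t(h-\eta)$. By stability and (A.1), there is $x'\in S_t(h+\eta)\subseteq U_t$ with

$$
u^F_t(x')\ge F_t(x')>F_t(x)-\xi/4\ge u^F_t(x)-\xi/2\ge v_t+\xi/2 .
$$

Thus $x'\in C_t$, and the second implication in (A.2) gives $x'\in H_t$. Then $v_t$ is finite, and

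$$
v_t\ge l^F_t(x')\ge u^F_t(x')-\xi/4\ge v_t+\xi/4 .
$$

This is a contradiction. $\blacksquare$

**Lemma A.3.** Let $\eta=\gamma/\Lambda$. For any sampling rule, define

$$
n^f=\#\{0\le t<T:d^f_t(z_{t+1})>\xi/4\},\qquad n^g=\#\{0\le t<T:d^g_t(z_{t+1})>\eta\}.
$$

Then $n^f\le A_T$, and $\mathbb P(\mathcal E\cap\{n^g>B_T/\gamma^2\})\le\gamma$.

*Proof.* For $t<T$ we have $(d^\bullet_t)^2\le4\beta_T(\sigma^\bullet_t)^2$. So (2.1) gives

$$
n^f\le A_T,\qquad n^g\le4c_g\beta_T\kappa^g_T/\eta^2=4c_g\beta_T\Lambda^2\kappa^g_T/\gamma^2 .
$$

For a second bound on $n^g$, fix $z$. Just before the $n$-th observation at $z$, the posterior variance of $g(z)$ is at most

$$
\frac{\varsigma_g^2}{\varsigma_g^2+n-1}\le\frac{c_g}{2n}.
$$

Suppose that $\mathcal E$ holds and that this observation is counted in $n^g$. Then the interval at $z$ contains both $h$ and $g(z)$, and its length exceeds $\eta$. Therefore $n\le2c_g\beta_T\max\{\eta,|g(z)-h|\}^{-2}$. It follows that on $\mathcal E$,

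$$
n^g\le W:=\sum_z\frac{2c_g\beta_T}{\max\{\eta,|g(z)-h|\}^2}.
$$

Since $\int_{\mathbb R}\max\{\eta,|y|\}^{-2}dy=4/\eta$, the density bound for $g(z)$ gives $\mathbb EW\le4c_g\beta_TN/(s\eta)$. By Markov's inequality, $W\le4c_g\beta_T\Lambda N/(s\gamma^2)$ with probability at least $1-\gamma$. The smaller of the two bounds on $n^g$ is $B_T/\gamma^2$. $\blacksquare$

We now prove the theorem. Take $\eta=\gamma/\Lambda$. By Lemma A.1, the expected number of unstable times in $\{0,\dots,T-1\}$ is at most $\gamma T$. With probability at least $1-2\gamma$, at least $T/2$ of these times are therefore stable.

If in addition $\mathcal E$ holds and $\tau\ge T$, then Lemma A.2 and $z_{t+1}=z^\circ_t$ give $n^f+n^g\ge T/2$. By (4.1), this forces $n^g>B_T/\gamma^2$. Lemma A.3 now yields

$$
\mathbb P(\mathcal E\cap\{\tau\ge T\})\le3\gamma. \tag{A.3}
$$

Together with Section A.1, this proves the first claim.

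For the expectation, put $Q(\gamma)=1+2A_T+2B_T/\gamma^2$ and $X=\min\{\tau,T\}\mathbf 1_{\mathcal E}$. The minimality of $T$ gives $X\le T\le Q(\delta)$.

We also have $\mathbb P(X>Q(\gamma))\le3\gamma$ for every $\gamma\in(0,1)$. This is trivial if $Q(\gamma)\ge T$. Otherwise the integer $\lfloor Q(\gamma)\rfloor$ satisfies (4.1), by the monotonicity of $A_T$ and $B_T$, and (A.3) applies to it. Integrating the quantile function of $X$ gives

$$
\mathbb EX\le\int_0^1Q(\max\{u/3,\delta\})\,du\le1+2A_T+12B_T/\delta .
$$

The event $\mathcal E^c$ contributes at most $\delta T\le1+2A_T+2B_T/\delta$. $\blacksquare$

### A.3. Proof of Theorem 4.3

We use a standard martingale bound; compare Lemma 3 of Kirschner and Krause (2018).

**Lemma A.4.** Let $I_1,\dots,I_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $q_t=\mathbb E[I_t\mid\mathcal F_{t-1}]$. With probability at least $1-\gamma$,

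$$
\sum_tq_t\le2\Big(\sum_tI_t+\log\frac1\gamma\Big).
$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{-I_t}\mid\mathcal F_{t-1}]\le e^{-q_t/2}$. Hence $\mathbb E\exp\sum_t(q_t/2-I_t)\le1$, and Markov's inequality finishes the proof. $\blacksquare$

Take $\eta=\gamma/\Lambda$. Let $J_t$ indicate that $t<\tau$ and that $z^\circ_t$ is wide at time $t$. Put $I_{t+1}=J_t\mathbf 1[w_{t+1}=w^\circ_t]$. Given the history at time $t$, the mean of $I_{t+1}$ is at least $p_{\min}J_t$. Also $\sum_{t=1}^TI_t\le n^f+n^g$.

By Lemmas A.3 and A.4, outside an event of probability $2\gamma$, the event $\mathcal E$ implies

$$
\sum_{t<T}J_t\le\frac2{p_{\min}}\Big(A_T+\frac{B_T}{\gamma^2}+\log\frac1\gamma\Big)<\frac T2 .
$$

By Lemmas A.1 and A.2, outside another event of probability $2\gamma$, the event $\mathcal E\cap\{\tau\ge T\}$ implies $\sum_{t<T}J_t\ge T/2$. Therefore $\mathbb P(\mathcal E\cap\{\tau\ge T\})\le4\gamma$.

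The expectation bound follows from the quantile integration in Section A.2. Take $Q(\gamma)$ to be one plus the right side of (4.2), and replace $u/3$ by $u/4$. $\blacksquare$

### A.4. Proof of Theorem 4.4

Put $\ell=\log(6N/\delta)$. Let $\tilde F(x)$ and $\tilde G(x;h')$ be the means of $f(x,\cdot)$ and $\mathbf 1[g(x,\cdot)>h']$ under $p^\dagger$. Let $\bar F(x)$ and $\bar G(x;h')$ be their averages over $w_1,\dots,w_T$.

**Step 1: the total uncertainty is small for every design.** Fix $\bullet\in\{f,g\}$ and omit it from the notation. Let $W_t=\sum_x\exp\sum_{i\le t}r_i(x)$. Since $e^y\le1+2y$ on $[0,1]$, we have $W_t/W_{t-1}\le1+2\langle\pi_t,r_t\rangle$. Hence

$$
\max_x\sum_tr_t(x)\le\log W_T\le\log N+2\sum_t\langle\pi_t,r_t\rangle .
$$

Given the past, $x_t$ is independent of $w_t$. So the mean of $r_t(x_t)$, given the past and $w_t$, is at least $\frac12\langle\pi_t,r_t\rangle$. By Lemma A.4, with probability at least $1-\delta$,

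$$
\max_x\sum_tr_t(x)\le8\Big(\sum_tr_t(x_t)+\ell\Big).
$$

Apply this to $f$ together with (2.1), and to $g$ together with Lemma A.3 for $\gamma=\delta$. With probability at least $1-4\delta$, the event $\mathcal E$ holds and every $x$ satisfies

$$
\frac1T\sum_tr^f_t(x)\le\frac{8(c_f\kappa^f_T+\ell)}T\le\frac{\xi^2}{64\beta_T},\qquad
\frac1T\sum_tr^g_t(x)\le\frac{8(B_T/\delta^2+\ell)}T\le\frac\xi4 .
$$

The last inequality in each chain uses (4.3).

The Cauchy–Schwarz inequality now gives $|\hat F-\bar F|\le\xi/8$. Moreover, if $g(x,w_t)>h+\eta$ and $l^g_{t-1}(x,w_t)\le h$, then $r^g_t(x)=1$. Thus

$$
\bar G(x;h+\eta)-\xi/4\le\hat G(x)\le\bar G(x;h).
$$

**Step 2: passing to $p^\dagger$.** Conditionally on $(f,g)$, apply Hoeffding's inequality to the at most $3N$ averages $\bar F(x)$, $\bar G(x;h)$ and $\bar G(x;h+\eta)$. With probability at least $1-\delta$,

$$
|\bar F-\tilde F|\le\|f\|_\infty\sqrt{2\ell/T},\qquad |\bar G-\tilde G|\le\sqrt{\ell/(2T)}\quad\text{at both thresholds}.
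$$

On $\mathcal E$ we have $\|f\|_\infty\le\beta_0^{1/2}$. By (4.3) and $\beta_T\ge1$, both deviations are at most $\xi/8$. Therefore, for all $x$,

$$
|\hat F(x)-\tilde F(x)|\le\xi/4,\qquad\tilde G(x;h+\eta)-\xi/2\le\hat G(x)\le\tilde G(x;h)+\xi/4. \tag{A.4}
$$

**Step 3: accuracy.** By Lemma A.1 with the family $\{p^\dagger\}$, the CC problem is $\eta$-stable with probability at least $1-\delta$. The total failure probability is thus at most $6\delta$.

By (A.4), every $x\in\hat H$ has $\tilde G(x;h)>\alpha-\xi$. If there is no feasible design, any answer of Algorithm 2 is therefore accurate.

Otherwise let $x^*$ be an optimal feasible design. Stability gives $x'$ with $\tilde G(x';h+\eta)>\alpha$ and $\tilde F(x')>\tilde F(x^*)-\xi/4$. By (A.4), $x'\in\hat H$. So a design $\hat x$ is returned, and

$$
\tilde F(\hat x)\ge\tilde F(x')-\xi/2>\tilde F(x^*)-\xi. \qquad\blacksquare
$$

### A.5. Proof of Theorem 4.5

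We reduce both terms of the bound to finding the one large coordinate of a Gaussian vector. For $k\ge2$, define $R$, $a_0$ and $a_1$ by

$$
R=\sqrt{2\log(8k)},\qquad\bar\Phi(a_0)=\frac1{2k},\qquad a_1=a_0+\frac1{4R}.
$$

The inequality $\bar\Phi(y)\le\frac12e^{-y^2/2}$ for $y\ge0$ gives $0<a_0\le\sqrt{2\log k}$ and $\bar\Phi(R)\le1/(16k)$. Since $R-\sqrt{2\log k}\ge(\log8)/R$, we also have $a_1<R$.

Let $Z_1,\dots,Z_k$ be independent standard normals. Let $\mathcal G$ be the event that one coordinate, with index $l^*$, lies in $(a_1,R]$ and all the others lie in $[-R,a_0]$.

**Lemma A.5.** Consider a possibly randomized procedure that adaptively observes coordinates of $Z$ with independent $\mathcal N(0,\omega^2)$ noise and then outputs $\hat l$. Suppose that its number of observations is bounded and that, for every value of $Z$, the expected number is at most $n\le k\omega^2/(16R^2)$. Then

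$$
\mathbb P(\mathcal G\cap\{\hat l\ne l^*\})\ge1/50 .
$$

*Proof.* For $y\ge0$ we have $\varphi(y)\le(y+1)\bar\Phi(y)$ (Birnbaum, 1942). Hence

$$
\mathbb P(a_0<Z_1\le a_1)\le\frac{\varphi(a_0)}{4R}\le\frac1{4k},\qquad
\mathbb P(a_1<Z_1\le R)\ge\frac1{2k}-\frac1{4k}-\frac1{16k}=\frac3{16k}.
$$

Also $\mathbb P(Z_1\notin[-R,a_0])\le9/(16k)$. Therefore

$$
\mathbb P(\mathcal G)\ge\frac3{16}\Big(1-\frac9{16k}\Big)^{k-1}\ge\frac{21}{256}.
$$

Given $\mathcal G$, the vector $Z$ can be generated as follows. Draw $y\in[-R,a_0]^k$ and $y'\in(a_1,R]$ from independent truncated normal laws. Then replace a uniformly chosen coordinate $l$ of $y$ by $y'$.

Fix $y$ and $y'$. Let $P_0$ be the law of the run when $Z=y$, and let $P_l$ be its law when coordinate $l$ is replaced. Let $n_l$ be the expected number of observations of coordinate $l$ under $P_0$. The chain rule for divergence (Lattimore and Szepesvári, 2020, Lemma 15.1) gives

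$$
\mathrm{KL}(P_0\|P_l)=\frac{n_l(y_l-y')^2}{2\omega^2}\le\frac{2R^2n_l}{\omega^2}.
$$

By the inequalities of Pinsker and Jensen,

$$
\frac1k\sum_lP_l(\hat l=l)\le\frac1k+\frac R\omega\sqrt{\frac nk}\le\frac34 .
$$

The probability in the statement is thus at least $21/1024>1/50$. $\blacksquare$

**Common setup.** We use two problems, both with $\Omega=\{+,-,0\}$ and $h=0$. In the uncontrollable setting, $p^\dagger(\pm)=q$ and $p^\dagger(0)=1-2q$.

- For parts 1 and 2, $\alpha=5/6$, and $\mathcal A$ is the $L^1$ ball of radius $1/3$ around the uniform distribution.
- For part 3, $\mathcal A=\{p^\dagger\}$. We take $(q,\alpha)=(1/3,\,5/6)$ in the first problem and $(q,\alpha)=(2\xi,\,1-\xi)$ in the second.

We may assume $\xi\le1/6$. In every case, a design whose three values of $g$ are positive has $G=1$, and any other design has $G\le\alpha-\xi$. So an accurate design must be feasible.

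In both problems, only trials with $w\ne0$ carry information about $Z$. Whatever the functions are, the expected number of such trials is at most $n=T$ in the simulator setting and $n=2qT$ in the uncontrollable setting.

**First problem: the cost of the objective.** Let $k=\lfloor D/3\rfloor$, $\mathcal X=[k]$ and $\lambda=8R\xi$. For small $c$ we have $\lambda\le1$. With an independent standard normal $\theta_0$, set

$$
f(l,\pm)=\lambda Z_l,\qquad f(l,0)=0,\qquad g\equiv\theta_0 .
$$

This problem belongs to the class.

Every $p\in\mathcal A$ gives mass at least $1/2$ to $\{+,-\}$. Hence $F(l)$ is an increasing function of $Z_l$ with slope at least $\lambda/2$. On $\mathcal G\cap\{\theta_0>0\}$, all designs are feasible, and $F(l^*)$ exceeds every other value by more than $\lambda/(8R)=\xi$. Only $l^*$ is then accurate.

Apply Lemma A.5 conditionally on $\theta_0$, with $\omega=\varsigma_f/\lambda$. The error probability is at least $1/100$ unless

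$$
n>\frac{k\varsigma_f^2}{1024R^4\xi^2}. \tag{A.5}
$$

**Second problem: the cost of the constraint.** Choose the integers

$$
m=\Big\lfloor\min\Big\{\frac1\xi,\frac N6\Big\}\Big\rfloor,\qquad
b=\Big\lfloor\min\Big\{\frac s{\bar s},\frac N{6m}\Big\}\Big\rfloor,\qquad
k=\Big\lfloor\min\Big\{D-4,\frac N{3bm}\Big\}\Big\rfloor .
$$

Then $m,b\ge1$, $k\ge2$ and $3bmk\le N$. Put $M=\min\{N,s/(\bar s\xi)\}$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $M/24\le bm\le M$ and $k\ge\frac16\min\{D,N/M\}$. Hence

$$
\frac{k(bm)^2}{s^2}\ge\frac{\min\{DM^2,NM\}}{3456\,s^2}=\frac{B^\circ}{3456}. \tag{A.6}
$$

Also $m\ge(\log D)/12$ and $R^2\le5\log D$, so $R^2\le60m$.

Let $\epsilon=K\delta R/(bm)$, where the absolute constant $K$ is fixed below. For $c$ small in terms of $K$,

$$
b\epsilon R\le60K\delta\le1/4. \tag{A.7}
$$

Let $\theta_0,\theta_1,\theta_2$ be standard normals and $\zeta$ a standard normal vector in $\mathbb R^2$, all independent of each other and of $Z$. For $j\in[b]$, put $\zeta_j=\langle\zeta,(\cos\frac{\pi j}b,\sin\frac{\pi j}b)\rangle$. Take $\mathcal X=[b]\times[m]\times[k]$, and for $x=(j,i,l)$ set

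$$
f(x,w)=\frac im\,\theta_2,\qquad g(x,0)=s\theta_0,\qquad
g(x,\pm)=s\Big(\pm\zeta_j+\frac{\theta_0}b-\frac{i\theta_1}{bm}+\epsilon Z_l\Big).
$$

The ranks are at most $k+4\le D$, and the variances of $g$ lie in $[s^2,4s^2]\subseteq[s^2,1]$. In any weighted average of $g$, the coefficient of $\theta_0$ is at least $s/b\ge\bar s$. So this problem belongs to the class.

Let $r=\min_j|\zeta_j|$. One of the $b$ directions is within angle $\pi/(2b)$ of being orthogonal to $\zeta$, so $r\le\pi\|\zeta\|/(2b)$. Define

$$
t_i=\frac1\epsilon\Big(r-\frac{\theta_0}b+\frac{i\theta_1}{bm}\Big).
$$

When $\theta_0>0$, the design $(j,i,l)$ is feasible for some $j$ if and only if $Z_l>t_i$.

The event $E_0=\{\theta_2\ge1,\ 1\le\theta_1\le2,\ \|\zeta\|\le1\}$ has an absolute probability $c_0>0$. Fix $(\theta_1,\theta_2,\zeta)$ in $E_0$. For $m/2\le i\le m$, the condition $t_i\in[a_0,a_1]$ says that

$$
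\theta_0\in br+\frac{i\theta_1}m-b\epsilon\,[a_0,a_1].
$$

There are at least $m/2$ such intervals. Each has length $K\delta/(4m)$, and consecutive ones are translates by at least $1/m$. By (A.7), they are disjoint and contained in $(0,4]$.

Let $E_1$ be the event that $E_0$ holds and $\theta_0$ lies in one of these intervals. Then $\mathbb P(E_1)\ge c_0\varphi(4)K\delta/8$. We fix $K$ so that this lower bound equals $150\delta$.

Suppose that $E_1\cap\mathcal G$ holds, with $t_i\in[a_0,a_1]$. Some design $(j,i,l^*)$ is feasible, because $Z_{l^*}>a_1\ge t_i$. An accurate answer is therefore a feasible design $(\hat\jmath,\hat\imath,\hat l)$. Consecutive values of the objective differ by $\theta_2/m\ge\xi$, so $\hat\imath\ge i$. Feasibility then gives $Z_{\hat l}>t_{\hat\imath}\ge t_i\ge a_0$, which forces $\hat l=l^*$.

Now condition on $(\theta_0,\theta_1,\theta_2,\zeta)$. A trial with $w\neq0$ amounts to observing one coordinate of $Z$ with noise level $\omega=\varsigma_g/(s\epsilon)$. All other observations can be simulated without knowing $Z$. By Lemma A.5, the error probability is at least $3\delta$ unless

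$$
n>\frac{k(bm)^2\varsigma_g^2}{16K^2R^4s^2\delta^2}. \tag{A.8}
$$

**Combining the bounds.** In both problems $R^4=O(\log^2D)$. Substituting the values of $n$ and $q$ into (A.5) and (A.8), and using (A.6), gives a lower bound on $T$ from each problem. Their average proves parts 1–3.

If $T$ bounds only the expected number of trials, cut the algorithm off after $\lfloor200T\rfloor$ trials in the first problem and after $\lfloor T/\delta\rfloor$ trials in the second. By Markov's inequality, the error probabilities are then at most $\delta+1/200<1/100$ and $2\delta<3\delta$. Applying (A.5) and (A.8) to these budgets proves the last statement. $\blacksquare$

### A.6. Proof of Theorem 4.6

**Part 1.** By (2.2) with a single part, $\bar s^{\,2}\ge e^{-d/L_g}$. Hence $\Lambda=O(\sqrt{\log(2N)}/\xi)$. For Gaussian kernels on $[0,1]^d$, the information gain is $O((\log T)^{d+1})$ (Srinivas et al., 2010, Theorem 5). Now apply Theorem 4.2 with $\delta/4$ in place of both $\delta$ and $\gamma$.

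**Part 2.** Let $m=\lfloor1/\xi\rfloor$, and take the designs $1/m,2/m,\dots,1$ on the first coordinate axis. Take $\Omega=\{0\}$, $h=0$ and $\alpha=1/2$. A design is feasible exactly when $g>0$ there, and an accurate design must be feasible.

On this axis, the GP with kernel parameter $L$ has the representation

$$
e^{-x^2/L}\sum_{n\ge0}\theta_n\sqrt{\frac{(2/L)^n}{n!}}\;x^n,
$$

where the $\theta_n$ are independent standard normals. We can thus write $g(x)=e^{-x^2/L_g}(\theta_0-V(x))$, where $V(0)=0$ and $V$ is independent of $\theta_0$.

Consider the event that $f'\ge1$ and $1\le V'\le2$ on $[0,1]$. We claim that it has probability $c_0=c_0(L_f,L_g)>0$. The tails of the series tend to zero in expected $C^1[0,1]$ norm, and the coefficients are independent with full support. So every $C^1$ neighborhood of a finite sum with prescribed coefficients has positive probability. For $V$, use the function $3x/2$. For $f$, use $e^{-x^2/L_f}$ times a Taylor polynomial of $2xe^{x^2/L_f}$ of sufficiently high degree. This proves the claim.

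Fix $(f,V)$ in this event, and let $\epsilon=4\delta/(c_0\varphi(3)m)$. For small $\delta$ we have $\epsilon\le1/(2m)$. The $m$ intervals $(V(i/m)-\epsilon,\,V(i/m)+\epsilon)$ are then disjoint and contained in $[0,3]$.

Take $y\in(V(i/m),\,V(i/m)+\epsilon)$. If $\theta_0=y$, the only accurate answer is $i/m$: larger designs are infeasible, and smaller ones lose at least $1/m\ge\xi$. If $\theta_0=y-\epsilon$, the answer $i/m$ is not accurate.

The divergence between these two runs is at most $T\epsilon^2/(2\varsigma_g^2)$. If $T\le\varsigma_g^2/\epsilon^2$, Pinsker's inequality shows that their error probabilities sum to at least $1/2$. Integrating over $y$ and summing over $i$, the overall error probability is at least

$$
c_0\varphi(3)\,m\epsilon/2=2\delta .
$$

An algorithm with error probability at most $\delta$ therefore needs $T>\varsigma_g^2/\epsilon^2\ge c\,\varsigma_g^2(\xi\delta)^{-2}$. $\blacksquare$
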